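# The inverse square law is a universal sampling strategy for compressive imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling densities for Fourier imaging are usually derived one image model at a time. In this way Krahmer and Ward obtained an inverse square law for Haar wavelets and total variation. We show that this single density is optimal, up to logarithmic factors in the number of samples, for every translation-invariant regularizer of polynomial size and condition number that is built from $\ell_1$, $\ell_2$ and nuclear norms and is stable under rotating and zooming the image. If any $m$ frequencies of an $N\times N$ image, with any decoder, achieve a given worst-case error on the unit ball of the regularizer, then $O(m\log^9N)$ frequencies drawn from the inverse square law achieve that error up to a constant. No substantially smaller density has this property. The main tool applies to every translation-invariant norm and every sampling density. It determines the worst-case error, up to a factor $\log^3N$, from the cost that the norm assigns to random aliasing. It requires no sparsity, coherence or restricted isometry assumption.

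## 1 Introduction

An MRI scanner or a radio interferometer observes Fourier coefficients of an image, and each coefficient costs time or hardware. When only some coefficients are observed, the image is commonly estimated by minimizing a convex regularizer subject to the data. One therefore has to choose both a regularizer and a set of frequencies. This paper asks how much the second choice depends on the first.

### 1.1 Sampling densities and image models

Lustig, Donoho and Pauly [14] drew frequencies at random from a density decaying away from the origin. They argued that the resulting aliasing resembles noise, which a regularizer can remove. Krahmer and Ward [11] derived a specific density from the local coherence between frequencies and Haar wavelets; see also [20]. They showed that sampling the frequency $k$ with probability proportional to $|k|^{-2}$ gives near-optimal recovery by Haar $\ell_1$-minimization and by total variation minimization. The logarithmic factors for total variation were later reduced in [19, 2].

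Other image models have since received their own sampling strategies. There are multilevel schemes for sparsity in levels [3], directional densities for shearlets [12] (see also [5]), model-dependent densities for general nonlinear classes [1, 18], and masks learned from data [8]. These are obtained from a sufficient condition for recovery or from an empirical score.

Near-optimality among all frequency sets is known for individual models, notably total variation [11] and, by work of Siegel, Besov balls [23]. The proofs compute the error for the model and compare it with a lower bound for arbitrary linear measurements. This approach is unavailable for a general regularizer, because the optimal error is unknown and Fourier samples may be much weaker than arbitrary measurements. It thus leaves open whether a different regularizer can call for a substantially different sampling pattern.

### 1.2 Contributions of this paper

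We compare the inverse square law directly with the best frequency set, without computing the error of either. There are three main results.

1. The inverse square law is near-optimal for a broad class of regularizers. The class includes total variation, total generalized variation, wavelet and curvelet norms, and a structured low-rank penalty. It is closed under sums and infimal convolutions. For the analysis regularizers in the class, one random mask works for all of them simultaneously.
2. For regularizers built from $\ell_1$, $\ell_2$ and nuclear norms, any random sampling pattern can be replaced by independent sampling with logarithmically larger inclusion probabilities.
3. For every translation-invariant norm, a quantitative form of the aliasing heuristic of [14] is necessary and sufficient for recovery.

The third result implies the second. The second explains the first, because a randomly rotated and rescaled copy of any $m$ frequencies has density $O(m/|k|^2)$.

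The closest predecessors of the third result are the theorems of Bourgain and Talagrand on random sets of characters in $L_1$ (see [24]), with their refinements in [21, 9]. Those proofs use entropy estimates that depend on the geometry of the norm. Ours combines Pisier's $K$-convexity estimate [17] with averaging over translations, a device from the theory of random Fourier series [15]. Uniformity comes from a fingerprint argument modeled on the container method [6, 22]. The second result is related in spirit to the correlation gap of [4].

### 1.3 Outline

Section 2 fixes notation and Section 3 states the results. Section 4 lists the inequalities that we quote. Section 5 treats aliasing for general invariant norms, and Section 6 treats correlated and rescaled sampling sets. The main results are proved in Section 7. Section 8 gives examples, and Section 9 discusses limitations and open questions.

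## 2 Preliminaries

### 2.1 Notation

Let $N\ge16$, let $\Lambda=\mathbb Z^2\cap(-N/2,N/2]^2$, and put $\varphi_k(t)=e^{2\pi i k\cdot t}$. An *image* is a trigonometric polynomial $f=\sum_{k\in\Lambda}\hat f(k)\varphi_k$. It is determined by its pixel values on the group $G=(N^{-1}\mathbb Z/\mathbb Z)^2$. We write
$$
\|f\|_2^2=\sum_k|\hat f(k)|^2,\qquad \tau_tf=f(\cdot+t),\qquad P_Sf=\sum_{k\in S}\hat f(k)\varphi_k .
$$
The symbol $\operatorname{avg}_t$ denotes the mean over $t\in G$, and $\|\cdot\|_{L_1}$ is taken over $[0,1]^2$. For matrices, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|$ is the operator norm. For a vector $z$, $\sigma_s(z)_1$ is its $\ell_1$-distance to the $s$-sparse vectors.

A *density* is a vector $p\in[0,1]^\Lambda$. We write $\Omega\sim p$ if each $k$ belongs to $\Omega$ independently with probability $p_k$. Constants $c,C$ and those implicit in $\lesssim$ depend at most on the parameter $a$ below, unless stated otherwise.

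### 2.2 Regularizers

A norm $R$ on the complex space of images is *invariant* if $R(\tau_tf)=R(f)$ for all $t\in G$.

**Definition 2.1 (Representable norm).** A norm $R$ is *representable in size $D$* if there are a linear map $\mathcal L$ into $\mathbb C^{D\times D}$ and a subspace $\mathcal N\subset\mathbb C^{D\times D}$ such that
$$
R(f)=\min_{Z\in\mathcal N}\|\mathcal Lf-Z\|_* .
$$
It is an *analysis norm* if $R(f)=\sum_i\|W_if\|_2$ for finitely many linear maps $W_i$.

Diagonal matrices give $\ell_1$-norms, single columns give $\ell_2$-norms, and block diagonal matrices give sums. The subspace $\mathcal N$ permits minimization over auxiliary variables. Thus analysis norms, synthesis norms, group norms, low-rank penalties and their infimal convolutions are all representable.

To describe rotation and zoom, identify the frequency plane with $\mathbb C$. For $\zeta\in\mathbb C$ with $2\le|\zeta|\le4$, define
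$$
\widehat{T_\zeta f}(k)=\sum_{j\in\Lambda}e^{-\pi|\zeta k-j|^2}\hat f(j),\qquad k\in\Lambda. \tag{2.1}
$$
In space, $T_\zeta$ multiplies $f$ by the window $e^{-\pi|t|^2}$, rotates the result, magnifies it by $|\zeta|$ and periodizes it. The restriction to $k\in\Lambda$ has a negligible effect; see Section 8.

**Definition 2.2 (Admissible norm).** Let $a,A\ge1$. An invariant norm $R$ is *$(a,A)$-admissible* if it is representable in size at most $N^a$ and if, for all $f$ and all $2\le|\zeta|\le4$,
$$
N^{-a}\|f\|_2\le R(f)\le N^a\|f\|_2,\qquad R(T_\zeta f)\le A\,R(f).
$$

### 2.3 Worst-case error and aliasing

For $S\subset\Lambda$, set
$$
e(S)=\sup\{\|u\|_2: R(u)\le1,\ P_Su=0\},\qquad e_m=\min_{|S|\le m}e(S).
$$
Minimizing $R(g)$ subject to $P_Sg=P_Sf$ recovers $f$ with error at most $2e(S)R(f)$.

Conversely, no decoder has worst-case error below $e(S)$ on the unit ball of $R$, since it cannot distinguish $u$ from $-u$. The lower bound $e_m$ also holds for deterministic adaptive choices of $m$ frequencies: take $S$ to be the set chosen when all answers are zero. The numbers $e_m$ are the Fourier sampling numbers of [23].

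Applying the definition of $e(S)$ to $u-P_Su$ gives, for every image $u$,
$$
\|u\|_2\le e(S)\big(R(u)+R(P_Su)\big)+\|P_Su\|_2. \tag{2.2}
$$

Throughout, the $\omega_k$ are independent and uniform on the unit circle, and the $\epsilon_k$ are independent random signs.

**Definition 2.3 (Aliasing norm).** For a norm $R$ and a density $p$, put
$$
\bar R(f)=\Big(\mathbb E\,R\Big(\sum_k\omega_k\hat f(k)\varphi_k\Big)^2\Big)^{1/2},\qquad
R_p(f)=\big(\mathbb E_{\Omega\sim p}\,\bar R(P_\Omega f)^2\big)^{1/2}.
$$

Thus $R_p(f)$ is the typical cost of a randomly undersampled copy of $f$ with scrambled phases. Both $\bar R$ and $R_p$ are convex and depend only on the moduli $|\hat f(k)|$. They are therefore nondecreasing in each modulus.

## 3 Main results

The inverse square law with parameter $M\ge1$ is the density
$$
p_k=\min\big(1,M/|k|^2\big),\qquad p_0=1. \tag{3.1}
$$
This is the density of [11], with independent selection in place of repeated draws. It selects $O(M\log N)$ frequencies on average.

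For $r\ge0$, we measure noise in the norm
$$
\|\xi\|_{(r)}=\|\xi\|_2+r\log N\cdot\bar R(\xi).
$$
For total variation this is equivalent to a weighted $\ell_2$-norm whose weights grow like $|k|$, as in [11].

**Theorem 3.1.** *Let $R$ be $(a,A)$-admissible, let $m\ge1$, and let $r\ge Ae_m$. Draw $\Omega$ from (3.1) with*
$$
M\ge C\,m\log^8N .
$$
*With probability at least $1-N^{-\log N}$,*
$$
e(\Omega)\lesssim A\,e_m .
$$
*On the same event, for every image $f$ and all data $y=P_\Omega f+\xi$ with $\|\xi\|_{(r)}\le\varepsilon$, every solution $f^\#$ of*
$$
\min_g R(g)\quad\text{subject to}\quad\|P_\Omega g-y\|_{(r)}\le\varepsilon
$$
*satisfies*
$$
\|f-f^\#\|_2\lesssim r\,R(f)+\varepsilon .
$$
*For fixed $a$ and $M$, the event can be chosen to be the same for all admissible analysis norms.*

By the last assertion, an admissible analysis regularizer may be chosen after the mask has been drawn. Sparse recovery guarantees also transfer from the best set to the inverse square law.

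**Corollary 3.2.** *Let $W$ be linear with $\|Wf\|_2\le\|f\|_2$, and suppose that $\|W\cdot\|_1$ is equivalent to an admissible norm. Assume that some $m$ frequencies and some decoder achieve error at most $C_0\sigma_s(Wf)_1/\sqrt s$ for all $f$. Then, on the event of Theorem 3.1, minimizing $\|Wg\|_1$ subject to $P_\Omega g=P_\Omega f$ gives*
$$
\|f-f^\#\|_2\lesssim\frac{\sigma_{\lfloor cs\rfloor}(Wf)_1}{\sqrt s}\qquad\text{for all }f .
$$
*The constants depend only on $a$, $A$, $C_0$ and the equivalence constants.*

A single regularizer already forces the inverse square law, in every region of the frequency plane.

**Proposition 3.3.** *Let $R(f)=\|f\|_{L_1}+\|\nabla f\|_{L_1}$. Then $e_m\lesssim m^{-1/2}\log^{7/2}N$ for $m\ge C\log N$. If $e(S)\le r$, then every lattice square $Q\subset\Lambda\cap\{|k|\le K\}$ of side at least $C(1+rK)$ satisfies*
$$
|S\cap Q|\gtrsim|Q|\,\min\big(1,(rK)^{-2}\big).
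$$

Consequently, a set that competes with the best $m$ frequencies for total variation has local density at least $\min(1,m/K^2)$ on these squares, up to logarithms.

Theorem 3.1 is deduced from the following comparison, which needs no rotation or zoom assumption.

**Theorem 3.4.** *Let $R$ be invariant and representable in size at most $N^a$. Let $\Theta\subset\Lambda$ be a random set, with arbitrary distribution, such that $e(\Theta)\le r$ almost surely. Let $L=C\log^7N$ and let $\Omega\sim p$, where*
$$
p_k\ge\min\big(1,\ L\,\mathbb P(k\in\Theta)\big).
$$
*With probability at least $1-N^{-\log N}$, all images $u$ satisfy*
$$
\|u\|_2\le2r\,R(u)+C\|P_\Omega u\|_{(r)}. \tag{3.2}
$$
*In particular, $e(\Omega)\le2r$.*

The last result holds for all invariant norms, with absolute constants. Define the deterministic quantity
$$
\rho(p)=\sup\big\{\|f\|_2:\ R(f)+R_p(f)\le1,\ \ \hat f(k)=0\text{ whenever }p_k=1\big\}.
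$$

**Theorem 3.5.** *Let $R$ be any invariant norm, $p$ any density, and $\Omega\sim p$. With probability at least $1-N^{-\log N}$, all images $u$ satisfy*
$$
R_p(u)\lesssim\log^3N\cdot R(u)+\log N\cdot\bar R(P_\Omega u), \tag{3.3}
$$
*and hence*
$$
e(\Omega)\lesssim\rho(p)\log^3N .
$$
*Conversely, if every $p_k$ lies in $[0,\frac12]\cup\{1\}$, then $e(\Omega)\gtrsim\rho(p)$ with probability at least $1/4$.*

Any density can be rounded up to the form required in the converse at the cost of doubling the expected number of samples. Informally, a density works exactly when every image with large energy outside the fully sampled region is either expensive itself or has expensive aliasing.

## 4 Probabilistic background

We use the following published results.

**Proposition 4.1** ([13, Chapters 4 and 6]). *Let $z_k$ be finitely many vectors in a complex normed space.*

*(i) For $q\in\{1,2\}$ and scalars $|c_k|\le1$,*
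$$
\Big(\mathbb E\Big\|\sum\epsilon_kc_kz_k\Big\|^q\Big)^{1/q}\le2\Big(\mathbb E\Big\|\sum\epsilon_kz_k\Big\|^q\Big)^{1/q}.
$$
*The factor $2$ is unnecessary for real $c_k$. In particular, replacing $\epsilon_k$ by $\omega_k$ changes these moments by at most a factor $2$. The moments for $q=1$ and $q=2$ are comparable up to an absolute constant.*

*(ii) Independent integrable random vectors satisfy $\mathbb E\|\sum(X_k-\mathbb EX_k)\|\le2\,\mathbb E\|\sum\epsilon_kX_k\|$.*

*(iii) If $h:\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz with $h(0)=0$, and $V\subset\mathbb R^d$ is bounded, then*
$$
\mathbb E\sup_{v\in V}\Big|\sum\epsilon_kh(v_k)\Big|\le2\kappa\,\mathbb E\sup_{v\in V}\Big|\sum\epsilon_kv_k\Big| .
$$

**Proposition 4.2** (Pisier; see [17, Chapter 2]). *Let $\epsilon\mapsto f_\epsilon$ map a finite cube $\{\pm1\}^n$ into the unit ball of a normed space of real dimension $d$. Put $z_k=\mathbb E\,\epsilon_kf_\epsilon$. Then*
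$$
\Big(\mathbb E\Big\|\sum\epsilon_kz_k\Big\|^2\Big)^{1/2}\lesssim\log(1+d).
$$

**Proposition 4.3** (Matrix Bernstein inequality [25, Theorem 1.6], integrated). *Let $X_k$ be independent centered random $D\times D$ matrices with $\|X_k\|\le\kappa$. If $\|\sum\mathbb EX_k^*X_k\|$ and $\|\sum\mathbb EX_kX_k^*\|$ are at most $v$, then*
$$
\Big(\mathbb E\Big\|\sum X_k\Big\|^2\Big)^{1/2}\lesssim\sqrt{v\log(2D)}+\kappa\log(2D).
$$

## 5 Aliasing for invariant norms

In this section $R$ is any invariant norm. From now on we write $\lambda=\log N$.

We use the normalized coordinates $x_k(f)=\hat f(k)R(\varphi_k)$. The identity
$$
\hat f(k)\varphi_k=\operatorname{avg}_t\overline{\varphi_k(t)}\,\tau_tf \tag{5.1}
$$
gives $|x_k(f)|\le R(f)$, and therefore $\bar R(f)\le N^2R(f)$.

Since $\bar R$ depends only on the moduli of the coordinates, its dual unit ball is
$$
\mathcal B=\Big\{b\in\mathbb C^\Lambda:\ \sum_k|b_kx_k(f)|\le\bar R(f)\text{ for all }f\Big\}.
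$$
Thus $\bar R(f)=\max_{b\in\mathcal B}\sum_k|b_kx_k(f)|$. Decreasing the moduli of the entries of $b$ preserves membership in $\mathcal B$. Testing with $f=\varphi_k$ shows that $|b_k|\le1$.

**Lemma 5.1.** *For every $b\in\mathcal B$,*
$$
\mathbb E\sup_{R(f)\le1}\Big|\sum_k\epsilon_kb_kx_k(f)\Big|\lesssim\lambda .
$$

*Proof.* For each $\epsilon$, choose $f_\epsilon$ in the unit ball so that $\sum_k\epsilon_kb_kx_k(f_\epsilon)$ equals the supremum. Put
$$
z_k=\mathbb E\,\epsilon_kf_\epsilon,\qquad z=\sum_k\hat z_k(k)\varphi_k .
$$
The expectation to be estimated equals $\sum_kb_kx_k(z_k)=\sum_kb_kx_k(z)$, which is at most $\bar R(z)$.

By (5.1) and invariance,
$$
R\Big(\sum_k\omega_k\hat z_k(k)\varphi_k\Big)\le\operatorname{avg}_tR\Big(\sum_k\omega_k\overline{\varphi_k(t)}\,z_k\Big).
$$
For each $t$, the sequence $(\omega_k\overline{\varphi_k(t)})$ has the same law as $(\omega_k)$. Hence
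$$
\bar R(z)\le\Big(\mathbb E\,R\Big(\sum\omega_kz_k\Big)^2\Big)^{1/2}\le2\Big(\mathbb E\,R\Big(\sum\epsilon_kz_k\Big)^2\Big)^{1/2}.
$$
Proposition 4.2, with $d=2N^2$, completes the proof. ∎

The lemma controls one vector $b$ at a time. We need all of them at once, and a direct union bound is too large. The next proof reduces the count by describing each relevant $b$ through a small subset of its coordinates.

**Theorem 5.2.** *Fix $U\subset\Lambda$. Let $\Omega\subset U$ contain each $k\in U$ independently with probability at least $1/2$. With probability at least $1-N^{-4\lambda}$, all images $f$ satisfy*
$$
\bar R(P_Uf)\lesssim\lambda^3R(f)+\lambda\,\bar R(P_\Omega f).
$$

*Proof.* Let $\mathcal D$ be the set of powers of two in $[N^{-2}/6,1]$, so that $|\mathcal D|\lesssim\lambda$. A *pattern* is a triple $(S,\alpha,\mu)$, where
$$
S\subset U,\qquad \alpha_k\in\{\pm1,\pm i\}\cdot\mathcal D\ \ (k\in S),\qquad\mu\in\mathcal D,
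$$
such that $(\mu/\alpha_k)_{k\in S}$, extended by zero, belongs to $\mathcal B$. An image $f$ *matches* the pattern on $I\subset S$ if
$$
\operatorname{Re}\big(x_k(f)/\alpha_k\big)\ge1\qquad\text{for all }k\in I .
$$
Let $C_1$ be a large constant, and let $C_2$ be large in terms of $C_1$. A pattern is *heavy* if $\mu|S|\ge C_2\lambda^2$. Since $\mu\le1$, a heavy pattern has $|S|\ge C_2\lambda^2$.

**Step 1: every image matches a pattern.** Let $R(f)=1$. We show that $f$ matches some pattern on all of $S$, with
$$
\bar R(P_Uf)\le1+6|\mathcal D|\,\mu|S|. \tag{5.2}
$$
Choose $b\in\mathcal B$ with $\sum_{k\in U}|b_kx_k(f)|=\bar R(P_Uf)$. Discard the terms smaller than $N^{-2}$. Their sum is at most $1$.

For each remaining $k$ we have $N^{-2}\le|x_k(f)|\le1$. Choose the nearest of the four directions and round the component in that direction down to a power of two. This gives an allowed $\alpha_k$ with
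$$
\operatorname{Re}\big(x_k(f)/\alpha_k\big)\ge1,\qquad|x_k(f)|\le3|\alpha_k| .
$$
Group these indices according to the $\mu\in\mathcal D$ for which $\mu\le|b_k\alpha_k|<2\mu$. Each group defines a pattern, since $|\mu/\alpha_k|\le|b_k|$. Within a group, $|b_kx_k(f)|\le6\mu$. The group with the largest contribution satisfies (5.2).

**Step 2: a small subset controls a heavy pattern.** Fix a heavy pattern, and put $d=|S|$ and $\theta=1/(C_1\lambda)$. We find $I\subset S$ with $|I|\le2\theta d$ and the following property:

$(\ast)$ If $R(f)\le1$ and $f$ matches the pattern on $I$, then $|x_k(f)|>|\alpha_k|/2$ for at least $0.9\,d$ indices $k\in S$.

Let $h(v)=\min(1,\max(0,2v-1))$ and $h_k(f)=h(\operatorname{Re}(x_k(f)/\alpha_k))$. Select $I$ using independent indicators $\eta_k$ of mean $\theta$, and set
$$
Z=\sup_{R(f)\le1}\Big|\sum_{k\in S}(\eta_k-\theta)h_k(f)\Big| .
$$
Apply parts (ii), (i) and (iii) of Proposition 4.1, in this order, and then Lemma 5.1. This gives
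$$
\mathbb EZ\le8\,\mathbb E\sup_{R(f)\le1}\Big|\sum_{k\in S}\epsilon_k\frac{x_k(f)}{\alpha_k}\Big|\lesssim\frac\lambda\mu\le\frac{C_1}{C_2}\,\theta d .
$$
Moreover, $\mathbb E\big||I|-\theta d\big|\le\sqrt{\theta d}$, and $\theta d\ge C_2/C_1$. If $C_2/C_1$ is large, some choice of $I$ therefore satisfies
$$
Z+\big||I|-\theta d\big|\le\theta d/10 .
$$
If $f$ matches on $I$, then $h_k(f)=1$ on $I$, so
$$
\theta\sum_{k\in S}h_k(f)\ge|I|-Z\ge0.9\,\theta d .
$$
Since $h\le1$ and $h$ vanishes on $(-\infty,1/2]$, property $(\ast)$ follows.

**Step 3: the union bound.** Fix one such $I$ for each heavy pattern, and call $(d,\mu,I,\alpha|_I)$ its *fingerprint*. For given $d\ge C_2\lambda^2$, the number of fingerprints is at most
$$
|\mathcal D|\,\big(1+4N^2|\mathcal D|\big)^{2\theta d}\le\exp(C\lambda+Cd/C_1)\le e^{d/16}.
$$
For each fingerprint that occurs, choose one heavy pattern $(S^*,\alpha^*,\mu)$ having it. These choices do not depend on $\Omega$.

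Hoeffding's inequality gives $\mathbb P(|\Omega\cap S^*|<d/4)\le e^{-d/8}$. Therefore
$$
|\Omega\cap S^*|\ge|S^*|/4\quad\text{for all chosen patterns}, \tag{5.3}
$$
except with probability at most $\sum_{d\ge C_2\lambda^2}e^{-d/16}\le N^{-4\lambda}$.

**Step 4: conclusion.** Assume (5.3), let $R(f)=1$, and take the pattern from Step 1. If it is not heavy, (5.2) gives $\bar R(P_Uf)\lesssim\lambda^3$.

Otherwise, let $(S^*,\alpha^*,\mu)$ be the chosen pattern with the same fingerprint. The two patterns have the same set $I$ and the same thresholds on $I$. Hence $f$ matches the chosen pattern on $I$, and $(\ast)$ applies to that pattern. By (5.3), at least $0.15\,d$ indices $k\in\Omega\cap S^*$ satisfy $|x_k(f)|>|\alpha_k^*|/2$. Thus
$$
\bar R(P_\Omega f)\ge\sum_{k\in\Omega\cap S^*}\frac{\mu}{|\alpha_k^*|}\,|x_k(f)|\ge0.075\,\mu d .
$$
Inserting this in (5.2) gives $\bar R(P_Uf)\lesssim1+\lambda\bar R(P_\Omega f)$. The theorem follows by homogeneity. ∎

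## 6 Estimates for correlated and rescaled sampling sets

For a representable norm, independent sampling produces essentially the most expensive aliasing among all random sets with given inclusion probabilities.

**Lemma 6.1.** *Let $R$ be invariant and representable in size $D$, and let $L\ge1$. Let $\Theta$ be a random set, $p$ a density and $u$ an image such that $\mathbb P(k\in\Theta)\le p_k/L$ whenever $\hat u(k)\ne0$. Then*
$$
\mathbb E\,R(P_\Theta u)\lesssim\Big(\sqrt{\frac{\log(2D)}L}+\frac{\log(2D)}L\Big)R_p(u).
$$

*Proof.* Intersecting $\Theta$ with the spectrum of $u$, we may assume the probability bound for all $k$. Let $\mathcal N^\circ$ consist of the matrices $B$ with $\operatorname{tr}(BZ)=0$ for all $Z\in\mathcal N$. By duality,
$$
R(f)=\max\{|\operatorname{tr}(B\,\mathcal Lf)|:\ B\in\mathcal N^\circ,\ \|B\|\le1\}. \tag{6.1}
$$
For $S\subset\Lambda$ and $t\in G$, invariance allows us to choose such a matrix $B_S(t)$ with
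$$
\operatorname{tr}\big(B_S(t)\,\mathcal L\tau_tP_Su\big)=R(P_Su).
$$
Define $B_{S,k}=\operatorname{avg}_t\varphi_k(t)B_S(t)$ for $k\in S$, and $B_{S,k}=0$ otherwise. Averaging over $t$ gives
$$
R(P_Su)=\sum_k\hat u(k)\operatorname{tr}(B_{S,k}\,\mathcal L\varphi_k). \tag{6.2}
$$
Bessel's inequality on $G$ shows that, for every vector $v$,
$$
\sum_k\|B_{S,k}v\|_2^2\le\|v\|_2^2,\qquad\sum_k\|B_{S,k}^*v\|_2^2\le\|v\|_2^2 .
$$

Put $B_k=p_k^{-1}\mathbb EB_{\Theta,k}$, with $B_k=0$ if $p_k=0$. Since $B_{\Theta,k}$ vanishes unless $k\in\Theta$, we have $\|B_k\|\le1/L$. For the same reason, the Cauchy–Schwarz inequality gives
$$
p_k\|B_kv\|_2^2\le L^{-1}\,\mathbb E\|B_{\Theta,k}v\|_2^2 .
$$
Hence $\|\sum p_kB_k^*B_k\|\le1/L$, and likewise $\|\sum p_kB_kB_k^*\|\le1/L$.

Let $\delta_k$ be independent indicators of mean $p_k$, and set
$$
X=\sum_k\bar\omega_k\delta_kB_k\in\mathcal N^\circ,\qquad g=\sum_k\omega_k\delta_k\hat u(k)\varphi_k .
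$$
The phases eliminate the off-diagonal terms in $\mathbb E\operatorname{tr}(X\,\mathcal Lg)$. So (6.2) and (6.1) yield
$$
\mathbb E\,R(P_\Theta u)=\mathbb E\operatorname{tr}(X\,\mathcal Lg)\le\mathbb E\big(\|X\|\,R(g)\big)\le(\mathbb E\|X\|^2)^{1/2}R_p(u).
$$
Now apply Proposition 4.3 with $\kappa=v=1/L$. ∎

The inverse square law enters through the next lemma.

**Lemma 6.2.** *Let $R$ be $(a,A)$-admissible and let $m\ge1$. There is a random set $\Theta\subset\Lambda$ that always satisfies $e(\Theta)\lesssim Ae_m$ and for which*
$$
\mathbb P(j\in\Theta)\lesssim\frac{m\log N}{|j|^2},\qquad j\ne0 .
$$

*Proof.* Choose $S$ with $|S|\le m$ and $e(S)=e_m$. Let $b^2=C\log N$ with $C$ large, and define
$$
\Theta_\zeta=\{j\in\Lambda:\ |j-\zeta k|\le b\text{ for some }k\in S\}.
$$

We first bound $e(\Theta_\zeta)$ for fixed $2\le|\zeta|\le4$. Suppose that $P_{\Theta_\zeta}u=0$ and $\|u\|_2=1$. For $j\in\Lambda$, a lattice point $k$ nearest to $j/\zeta$ lies in $\Lambda$ and satisfies $|\zeta k-j|^2\le8$. By orthogonality of the characters,
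$$
\operatorname{avg}_t\|T_\zeta\tau_tu\|_2^2=\sum_{j,k\in\Lambda}e^{-2\pi|\zeta k-j|^2}|\hat u(j)|^2\ge e^{-16\pi}.
$$
Choose $t$ so that $v=T_\zeta\tau_tu$ has $\|v\|_2\ge e^{-8\pi}$. Admissibility gives $R(v)\le AR(u)$.

For $k\in S$, the only nonzero terms in (2.1) have $|\zeta k-j|>b$. Thus $|\hat v(k)|\le Ne^{-\pi b^2}$ and $\|P_Sv\|_2\le N^2e^{-\pi b^2}$. Since $e_m\le N^a$ and $R\le N^a\|\cdot\|_2$, inequality (2.2) applied to $v$ gives
$$
e^{-8\pi}\le Ae_mR(u)+(N^{2a}+1)N^2e^{-\pi b^2}.
$$
By the choice of $b$, the last term is at most half of the left side. Hence $e(\Theta_\zeta)\lesssim Ae_m$.

Now let $\Theta=\Theta_\zeta$, with $\zeta$ uniform on the annulus $2\le|\zeta|\le4$, whose area is $12\pi$. If $|j|>2b$, then $|j-\zeta k|\le b$ requires $|k|\ge|j|/8$. For such $k$, the event confines $\zeta$ to a disc of radius $b/|k|\le8b/|j|$. Summing over $k\in S$ gives
$$
\mathbb P(j\in\Theta)\le6mb^2/|j|^2 .
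$$
For $0<|j|\le2b$ this bound is trivial. ∎

## 7 Recovery guarantees

### 7.1 Proof of Theorem 3.5

Let $\Omega'\sim p$ be independent of $\Omega$, and put $U=\Omega\cup\Omega'$. Given $U$, its elements belong to $\Omega$ independently, with probabilities $1/(2-p_k)\ge1/2$. By Theorem 5.2 and the monotonicity of $\bar R$,
$$
\bar R(P_{\Omega'}u)\lesssim\lambda^3R(u)+\lambda\bar R(P_\Omega u)\qquad\text{for all }u, \tag{7.1}
$$
except with probability $N^{-4\lambda}$.

By Markov's inequality, with probability at least $1-N^{-2\lambda}$ the set $\Omega$ has the property that (7.1) fails with conditional probability at most $N^{-2\lambda}\le N^{-4}$. Fix such an $\Omega$, square (7.1), and average over $\Omega'$. Since $\bar R(P_{\Omega'}u)\le N^2R(u)$ always holds, the failure event contributes at most $R(u)^2$. This proves (3.3).

If $P_\Omega u=0$, then $\hat u(k)=0$ whenever $p_k=1$, and (3.3) gives $R(u)+R_p(u)\lesssim\lambda^3R(u)$. Hence $e(\Omega)\lesssim\lambda^3\rho(p)$.

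For the converse, let $f$ attain the supremum defining $\rho(p)$, and let $\delta_k$ indicate that $k\in\Omega$. Define
$$
\tilde f=\sum_{k:\,p_k\le1/2}\frac{1-\delta_k}{1-p_k}\,\hat f(k)\varphi_k .
$$
Then $P_\Omega\tilde f=0$ and $\mathbb E\tilde f=f$. Proposition 4.1 gives
$$
\mathbb E\,R(\tilde f)\le R(f)+8R_p(f)\le8,
$$
so $R(\tilde f)\le96$ except with probability $1/12$.

Also $\|\tilde f\|_2^2\ge\|f\|_2^2-\|P_\Omega f\|_2^2$, and $\mathbb E\|P_\Omega f\|_2^2\le\|f\|_2^2/2$. By Markov's inequality, $\|\tilde f\|_2\ge\|f\|_2/2$ with probability at least $1/3$. Both events hold with probability at least $1/4$, and then $e(\Omega)\ge\rho(p)/192$. ∎

### 7.2 Proof of Theorem 3.4

We show that (3.3) implies (3.2). Let $F=\{k:p_k=1\}\subset\Omega$, and write $u=u_0+u_1$ with $u_1=P_Fu$.

Outside $F$ we have $\mathbb P(k\in\Theta)\le p_k/L$, so Lemma 6.1 applies to $u_0$. It applies to $u_1$ with $1$ in place of $L$. Moreover,
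$$
R_p(u_0)\le R_p(u),\qquad R_p(u_1)=\bar R(u_1)\le\bar R(P_\Omega u).
$$
Since $\log(2D)\lesssim\lambda$, taking expectations over $\Theta$ gives
$$
\mathbb E\,R(P_\Theta u)\lesssim\sqrt{\lambda/L}\;R_p(u)+\lambda\bar R(P_\Omega u).
$$
Insert (3.3). If the constant in $L=C\lambda^7$ is large enough, then
$$
\mathbb E\,R(P_\Theta u)\le\tfrac12R(u)+C\lambda\bar R(P_\Omega u).
$$
We also have
$$
\mathbb E\|P_\Theta u\|_2\le L^{-1/2}\|u_0\|_2+\|u_1\|_2\le\tfrac14\|u\|_2+\|P_\Omega u\|_2 .
$$
Finally, apply (2.2) with $S=\Theta$ and average over $\Theta$. This yields
$$
\|u\|_2\le\tfrac32\,rR(u)+\tfrac14\|u\|_2+C\|P_\Omega u\|_{(r)},
$$
which rearranges to (3.2). ∎

### 7.3 Proof of Theorem 3.1 and Corollary 3.2

Take $\Theta$ from Lemma 6.2. Since $M\ge Cm\lambda^8$, the density (3.1) satisfies the hypothesis of Theorem 3.4. Thus, whenever (3.3) holds,
$$
\|u\|_2\lesssim Ae_mR(u)+\|P_\Omega u\|_{(r)}\qquad\text{for all }u .
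$$
This gives $e(\Omega)\lesssim Ae_m$. For the recovery bound, take $u=f-f^\#$. Because $f$ is feasible, $R(u)\le2R(f)$ and $\|P_\Omega u\|_{(r)}\le2\varepsilon$.

It remains to find one event on which (3.3) holds for all invariant analysis norms. Consider the event on which it holds for $R^1(f)=\operatorname{avg}_t|f(t)|$. Let $R(f)=\sum_i\|W_if\|_2$ be invariant, and let $\gamma$ be a standard complex Gaussian vector. The map $H_{i,\gamma}$ that sends $f$ to the function $t\mapsto\gamma^*W_i\tau_tf$ is a Fourier multiplier, and
$$
R(f)=\operatorname{avg}_tR(\tau_tf)=c\sum_i\mathbb E_\gamma R^1(H_{i,\gamma}f)
$$
for an absolute constant $c$.

Multipliers commute with sampling and with changes of phase. Minkowski's inequality and the comparison of moments in Proposition 4.1(i) therefore give, respectively,
$$
R_p(u)\lesssim\sum_i\mathbb E_\gamma R^1_p(H_{i,\gamma}u),\qquad
\sum_i\mathbb E_\gamma\bar R^1(H_{i,\gamma}P_\Omega u)\lesssim\bar R(P_\Omega u).
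$$
Applying (3.3) for $R^1$ to each $H_{i,\gamma}u$ now proves (3.3) for $R$, with an absolute constant. This completes the proof of Theorem 3.1.

For the corollary, the assumed decoder gives $e_m\lesssim s^{-1/2}$. So $u=f-f^\#$ satisfies $\|u\|_2\le C'\|Wu\|_1/\sqrt s$. Let $s'=\lfloor cs\rfloor$. Splitting the coordinates into the $s'$ largest entries of $Wf$ and the rest, the inequality $\|Wf^\#\|_1\le\|Wf\|_1$ gives
$$
\|Wu\|_1\le2\sqrt{s'}\,\|u\|_2+2\sigma_{s'}(Wf)_1 .
$$
For $c=(4C')^{-2}$, the first term can be absorbed. ∎

### 7.4 Proof of Proposition 3.3

By Khintchine's inequality, $\bar R(u)^2$ is comparable to $\sum_k(1+|k|^2)|\hat u(k)|^2$. For the density (3.1), this gives $\rho(p)\lesssim M^{-1/2}$. Take $M=m/(C\lambda)$, so that $|\Omega|\le m$ with probability at least $1/2$. Theorem 3.5 then gives the bound on $e_m$.

For the second assertion, let $f$ be a product of two Fejér kernels, modulated so that its spectrum fills a largest subsquare of $Q$ with odd side. Then
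$$
\|f\|_{L_1}=1,\qquad|\hat f|\le1,\qquad\|f\|_2\gtrsim|Q|^{1/2}.
$$
Bernstein's inequality gives $R(f)\lesssim K$, and Parseval's identity gives $R(P_Sf)\lesssim K|S\cap Q|^{1/2}$. By (2.2),
$$
|Q|^{1/2}\lesssim rK+(1+rK)\,|S\cap Q|^{1/2}.
$$
The assumption on the side of $Q$ absorbs the first term. ∎

## 8 Examples

Sums and infimal convolutions of admissible norms are admissible, with a larger $a$ and with the larger of the two constants $A$. The following norms can serve as building blocks.

**Proposition 8.1.** *Each norm below is equivalent to an admissible norm. The parameters $a,A$ and the equivalence constants are independent of $N$, $\beta$ and $\kappa$.*

*(a) Total variation: $\|f\|_{L_1}+\|\nabla f\|_{L_1}$.*

*(b) Total generalized variation (cf. [7]): for $0<\beta\le1$,*
$$
\|f\|_{L_1}+\min_v\big(\|\nabla f-v\|_{L_1}+\beta\|v\|_{L_1}+\beta\|\nabla v\|_{L_1}\big),
$$
*where $v$ ranges over pairs of images.*

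*(c) Wavelet and curvelet norms: $\sum_Q2^{\sigma j(Q)}\|\Delta_Qf\|_{L_1}$, with $\sigma\in\mathbb R$ and $\alpha\in[0,1]$ fixed. Apart from a central disc, the tiles $Q$ are obtained by cutting the $j$-th dyadic annulus into $\lceil2^{(1-\alpha)j}\rceil$ equal sectors. The multipliers $\Delta_Q$ form a smooth partition of unity adapted to the tiles. Wavelets correspond to $\alpha=1$ and curvelets to $\alpha=1/2$.*

*(d) A structured low-rank penalty (cf. [10, 16]): $\|f\|_{L_1}+\|H(f)\|_*$, where, for $1\le\kappa\le N$,*
$$
H(f)=\big(\psi(k)\hat f(k-k')\psi(k')\big)_{k,k'\in\mathbb Z^2},\qquad\psi(k)=(1+|k|^2/\kappa^2)^{-1}.
$$

*Proof.* Invariance is clear, and the polynomial bounds follow from the inequalities of Bernstein and Nikolskii. By the Marcinkiewicz–Zygmund inequality, each $L_1$-norm is equivalent to an average over a fixed integer refinement of the pixel grid. In (d), restricting the matrix to $|k|,|k'|\le N^5$ changes its nuclear norm by at most
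$$
2\|\psi\|_2\,\|\psi1_{|k|>N^5}\|_2\,\|f\|_\infty\lesssim\|f\|_{L_1}.
$$
This gives equivalent invariant norms that are representable in polynomial size.

Let $\tilde T_\zeta f$ be defined by (2.1) for all $k\in\mathbb Z^2$. For $k\notin\Lambda$ and $j\in\Lambda$, we have $|\zeta k-j|\ge|k|/2\ge N/4$. Hence $\tilde T_\zeta f-T_\zeta f$ and its derivatives of any fixed order are $O(e^{-cN^2})\|f\|_{L_1}$. It therefore suffices to bound $\tilde T_\zeta f$. This function is the periodization of $|\zeta|^{-2}(wf)(t/\bar\zeta)$, where $w(t)=e^{-\pi|t|^2}$.

Periodization is a contraction in $L_1$. So (a) follows from the product and chain rules. So does (b), after treating the correspondingly rotated and rescaled field $v$ in the same way as $f$.

For (c), use a smooth partition of unity to write $w=\sum_{n\in\mathbb Z^2}w_n$, with $\hat w_n$ supported in $n+[-1,1]^2$. The periodization of $|w_n|$ is $O(e^{-c|n|^2})$. After rescaling, the spectrum of $w_n\Delta_Qf$ meets $O((1+|n|)^C)$ tiles. Their weights are at most $O((1+|n|)^C)$ times the weight of $Q$. The multipliers are uniformly bounded on $L_1$, so we can sum over $n$ and $Q$.

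For (d), let $g(x)=2e^{-2\pi|x|^2}$, so that $g*g=e^{-\pi|\cdot|^2}$. Expanding the matrix product gives
$$
H(\tilde T_\zeta f)=\int_{[0,1]^2}V_xH(f)V_x^*\,dx,\qquad V_x(k,j)=\frac{\psi(k)}{\psi(j)}\,g(j+x-\zeta k).
$$
Since $\psi(k)/\psi(j)\lesssim1+|j-\zeta k|^2$, Schur's test shows that $\|V_x\|\lesssim1$. ∎

**Remark 8.2.** Representability cannot be dropped from Theorem 3.4. Let $N$ be prime and identify $\Lambda$ with $\mathbb F_N^2$. The parabolas $\Theta_c=\{(s,s^2+c):s\in\mathbb F_N\}$ partition $\Lambda$. Let $d_t$ be the image with $\hat d_t(k)=\overline{\varphi_k(t)}$, and define the invariant norm
$$
R(f)=\min\Big\{\|\nu\|_1+N^{-1/4}\max_c\sum_{k\in\Theta_c}|\hat y(k)|:\ f=\sum_{t\in G}\nu_td_t+y\Big\}.
$$
Suppose that $R(f)\le1$ and $P_{\Theta_c}f=0$. Averaging $\hat f(k)\varphi_k(t)$ over $\Theta_c$ and using the bound for Gauss sums gives $|\nu_t|\le N^{-1/2}$. Both summands of $f$ then have $\ell_2$-norm at most $N^{3/4}$. So $e(\Theta_c)\le2N^{3/4}$ for every $c$.

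A random parabola has inclusion probabilities $1/N$. If $p_k=L/N$ with $L$ polylogarithmic, then with probability tending to one each parabola contains at most $N^{1/4}$ samples. In that case $f=d_0-P_\Omega d_0$ has $R(f)\le2$ and $\|f\|_2\ge N/2$. Hence $e(\Omega)\ge N/4$.

## 9 Summary and outlook

Krahmer and Ward derived the inverse square law from properties of Haar wavelets. The results above show that its near-optimality follows from symmetry for a large class of convex regularizers. Within that class, optimizing the mask can save at most a polylogarithmic factor in the number of samples needed for a given worst-case error, up to constants in that error. For an arbitrary invariant norm, the aliasing norm gives a two-sided criterion for the performance of a density.

The logarithmic exponents and the constants have not been optimized. They are too large to rule out gains from mask design at practical resolutions, and it would be useful to know the smallest possible loss.

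Our guarantees concern the worst case over a convex ball. They do not address the average error under an image distribution, nonconvex priors, or frequencies outside the grid $\Lambda$. Remark 8.2 also raises the question of exactly which invariant norms satisfy Theorem 3.4.

Finally, the proofs of Theorems 3.4 and 3.5 use only that $G$ is a finite abelian group. They may therefore be useful for other measurement systems, such as Walsh sampling, where different symmetries should lead to different universal densities.
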